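\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Tor}{\mathbb{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}

\title{Beyond the semiglobal P\L{} inequality:\\
minimizer sets, and how many exceptional levels they can require}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Sontag showed that a smooth function on a complete contractible manifold is a
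nonlinear sum of squares, with a contractible minimizer set, as soon as it
satisfies the semiglobal Polyak--\L{}ojasiewicz (P\L{}) inequality. He asked
whether the gradient could instead be bounded below on each level separately. We
show that it cannot, and we measure the failure. Call a level \emph{exceptional}
for an estimate $\|\nabla f\|\ge\alpha(f-f^*)$ if $1/\alpha$ is not integrable near
it; here $\alpha$ is positive, upper semicontinuous and at most $C\sqrt s$. On any
complete manifold of dimension $n\ge2$, if $\alpha$ has $n-1$ levels that are
exceptional from both sides, then every nonempty properly embedded submanifold
without a bounded complementary component is the minimizer set of a smooth function
obeying the estimate. The number $n-1$ is optimal in every dimension, already on
$\R^n$. Among knots in $\R^3$, the unknot needs exactly one exceptional level and
every other knot exactly two. We also show that $\alpha$ forces the least-squares
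normal form if and only if it has no exceptional level and is not $O(s^{3/4})$ at
the origin.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Why look past the semiglobal inequality?}

Let $\M$ be a connected, complete Riemannian manifold of dimension $n$, without
boundary, and let $f\colon\M\to\R$ be smooth ($C^\infty$) and bounded below. Put
\[
  f^*=\inf f,\qquad h=f-f^*,\qquad S=\{h=0\}.
\]
The function is \emph{globally P\L{}} if $\|\nabla f\|^2\ge c\,h$ on $\M$ for some
$c>0$. Boumal, Criscitiello and Rebjock found that this inequality is very rigid.

\begin{thm}[{\cite[Theorem 1.2, Propositions 4.2 and 4.3]{BCR}}]\label{thm:bcr}
Let $f$ be smooth and globally P\L{}. Then $S$ is a properly embedded submanifold
and a deformation retract of $\M$, and the end-point map $\pi\colon\M\to S$ of the
negative gradient flow is smooth. If $\M$ is contractible, there is a
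diffeomorphism $(\pi,\phi)\colon\M\to S\times\R^k$ with $f=f^*+\|\phi\|^2$.
\end{thm}

Sontag \cite{Sontag} obtained the same conclusions under $sgl$-P\L{}I, which
requires the P\L{} inequality on every sublevel set $\{h\le\rho\}$, with a constant
depending on $\rho$. Requiring it for just one $\rho>0$ is called $loc$-P\L{}I. In
terms of
\[
  \alpha_f(s):=\inf\{\|\nabla f(x)\| : h(x)=s\},
\]
$sgl$-P\L{}I is $loc$-P\L{}I together with a positive lower bound for $\alpha_f$ on
every compact interval of $(0,\infty)$.

The first question in \cite[\S8]{Sontag}, also raised in Remark 3.3 there, is
whether the conclusions persist if $h(\M)=[0,\infty)$ and one only knows that
$\alpha_f(s)>0$ for each $s>0$. A negative answer is not hard to come by. In fact a
polynomial quoted in both papers for another purpose provides one.

\begin{ex}[A polynomial in the gap]\label{ex:poly}
Let $f=u^2+(x^2-1)^2$ on $\R^2$, where $u=x^2y-x-1$. Its only critical points are
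two nondegenerate minimizers, so $S$ is disconnected. The set $\{f\le\frac12\}$ is
compact, so $loc$-P\L{}I holds. We check that $\alpha_f(s)>0$ for all $s>0$.

Suppose $\nabla f\to0$ along a sequence in $\{f=s\}$. Since $x$ and $u$ are bounded
on that set, $|y|\to\infty$ and $x\to0$. We have $f_x=2$ when $x=0$, and otherwise
\[
  f_x=\frac{4u(u+1)}{x}+2u+4x(x^2-1),\qquad u^2=s-1+2x^2-x^4 .
\]
So along a subsequence $u\to0$ or $u\to-1$. In the first case $s=1$ and
$|f_x|\to4\sqrt2$. In the second, $s=2$, $u+1=O(x^2)$ and $f_x\to-2$. Both
contradict $\nabla f\to0$.
\end{ex}

The real issue is therefore how much of the structure theory is lost in the gap,
and how much nonuniformity it takes to lose it. We shall see that the nonuniformity
can be counted, one level at a time, and that the count is tied to the topology of
the complement of $S$.

\subsection{Setting, and exceptional levels}

A continuous comparison function cannot detect the gap, so we allow jumps.

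\begin{defn}[Gauge, witness]
A \emph{gauge} is an upper semicontinuous function
$\alpha\colon(0,\infty)\to(0,\infty)$ with $\alpha(s)\le C\sqrt s$ for some $C$. It
is a \emph{witness} for $f$ if $\|\nabla f\|\ge\alpha(h)$ on $\M\setminus S$.
\end{defn}

The upper bound only says that we are weakening a global P\L{} inequality.
Semicontinuity costs nothing either. If $\alpha_f>0$ on $(0,\infty)$, then $h$ is an
open map off $S$, so $\alpha_f$ is upper semicontinuous and
$\min\{\alpha_f(s),\sqrt s\}$ is a witness. Thus $f$ has a witness exactly when its
gradient is bounded away from zero on each positive level.

\begin{defn}[Exceptional level]
A number $c\ge0$ is an \emph{exceptional level} of $\alpha$ if $1/\alpha$ has
infinite integral over $(c-\varepsilon,c+\varepsilon)\cap(0,\infty)$ for every
$\varepsilon>0$. It is \emph{two-sided} if $c>0$ and the integrals over
$(c-\varepsilon,c)$ and over $(c,c+\varepsilon)$ are both infinite for every small
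$\varepsilon>0$.
\end{defn}

For instance, given a nonempty finite set $E\subset(0,\infty)$ and $\delta>0$, let
\begin{equation}\label{eq:model}
  \alpha(s)=\sqrt s\,\min\{1,\dist(s,E)/\delta\}\quad(s\notin E),
  \qquad \alpha(s)=\sqrt s\quad(s\in E).
\end{equation}
This is a gauge whose exceptional levels are the points of $E$, all two-sided.

Submanifolds called $S$ below are nonempty, smooth, without boundary and properly
embedded. Their components have positive codimensions, which may differ.

\subsection{Summary of the results}

Our main result is that $n-1$ exceptional levels remove every restriction on the
submanifold $S$ except the obvious one.

\begin{thm}[$n-1$ levels suffice]\label{thm:all}
Let $n\ge2$, and let the gauge $\alpha$ have at least $n-1$ two-sided exceptional
levels. A submanifold $S\subset\M$ is the minimizer set of a smooth function with
witness $\alpha$ if and only if no component of $\M\setminus S$ has compact closure.
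The function can then be taken to have range $[0,\infty)$ and to be Morse--Bott
along $S$.
\end{thm}

Both the metric and the gauge are prescribed here. With \eqref{eq:model} one gets
$\|\nabla f\|^2\ge f$ outside an arbitrarily thin band $\{1<f<1+\varepsilon\}$, and
$\alpha_f>0$ on every level inside it. Yet $S$ can be any link or long knot in
$\R^3$, or a single point in any noncompact $\M$ of dimension at least two.

\begin{thm}[$n-2$ levels do not]\label{thm:lower}
For each $n\ge2$ there is a compact submanifold $S\subset\R^n$ of codimension two
with the following property. In any complete metric, every witness of every smooth
function with minimizer set $S$ has at least $n-1$ positive exceptional levels. For
$n=3$, any nontrivial knot is such an $S$.
\end{thm}

These submanifolds have connected complement, so Theorem~\ref{thm:all} applies to
them. The count reflects how $S$ is embedded, since its diffeomorphism type alone
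never costs more than one level.

\begin{thm}[One level]\label{thm:one}
Let $\alpha$ have a two-sided exceptional level, and give $\R^n$ any complete
metric. Every submanifold $S$ contained in $\R^{n-1}\times\{0\}$ is the minimizer
set of a smooth function with witness $\alpha$ and range $[0,\infty)$. In
particular, every $m$-manifold occurs in $\R^{2m+2}$.
\end{thm}

Next we identify the gauges to which the theorem of \cite{Sontag} extends. Say that
$f$ \emph{has the normal form} if $S$ is a manifold and some diffeomorphism
$\M\to S\times\R^k$ turns $h$ into $(p,z)\mapsto\|z\|^2$.

\begin{thm}[No level]\label{thm:zero}
For a gauge $\alpha$ and an integer $d\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\alpha$ has no exceptional level, and
$\limsup_{s\downarrow0}\alpha(s)/s^{3/4}=\infty$.
\item[(b)] On every $\M$, every smooth $f$ with witness $\alpha$ is globally P\L{}
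for some complete metric in which its gradient orbits are unchanged.
\item[(c)] On Euclidean $\R^d$, every smooth $f$ with witness $\alpha$ and
$h(\R^d)=[0,\infty)$ has the normal form.
\end{enumerate}
\end{thm}

The second question in \cite[\S8]{Sontag} asks whether the exponent $\frac12$ at the
origin is needed. Read as a question about $\alpha$, it is answered by (a): any
exponent below $\frac34$ will do.

Finally, Proposition~\ref{prop:lip} shows that the gap is empty for functions that
have bounded Hessian and are unbounded on each component of $\M\setminus S$.
Table~\ref{tab:count} collects the Euclidean statements.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\hline
Exceptional levels of $\alpha$ & Minimizer sets in $\R^n$, $n\ge2$ & Theorem\\
\hline
none, and $\alpha\ne O(s^{3/4})$ & contractible; the normal form holds & \ref{thm:zero}\\
at least one, two-sided & every submanifold of a hyperplane occurs & \ref{thm:one}\\
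at most $n-2$ & some compact $S$ of codimension two is excluded & \ref{thm:lower}\\
at least $n-1$, two-sided & every $S$ with no bounded complementary component & \ref{thm:all}\\
\hline
\end{tabular}
\caption{What a gauge allows, by its number of exceptional levels.}
\label{tab:count}
\end{table}

\subsection{Relation to earlier work}

The closest realization result is \cite[Theorem 1.5]{BCR}, which builds a globally
P\L{} function in a prescribed metric when $(\M,S)\cong(S\times\R^k,S\times\{0\})$.
Sontag \cite[\S4.1]{Sontag} shows that on contractible $\M$ the semiglobal condition
yields no further pairs. That invex functions can have disconnected minimizer sets
is known \cite{BCR,TSH}, and Thoma, Shen and He \cite{TSH} give a growth condition
that prevents it. Grayson and Pugh \cite{GP} study the different problem of
prescribing the critical set of a proper function on $\R^3$. Level sets can change
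topology without a critical point, as in Broughton's polynomial $x+x^2y$
\cite{Broughton}, and this is what happens at an exceptional level.

Several of our tools are classical. Removing critical points by sending them to
infinity along rays, and removing the top cells of an open manifold along paths in
the dual graph, go back to Whitehead and Hirsch \cite{Whitehead,Hirsch}; see also
\cite[\S4.5]{Gabard}. By themselves they give no gradient estimate. What we add is a
way to confine all loss of compactness to $n-1$ prescribed levels, with a prescribed
estimate. The lower bound adapts the covering argument of Lusternik and Schnirelmann
\cite{CLOT}, and its examples use Artin's spinning \cite{Artin}.

Both conditions in Theorem~\ref{thm:zero}(a) have local precedents. Integrability of
$1/\alpha_f$ at a critical value is among the characterizations of the
Kurdyka--\L{}ojasiewicz inequality by Bolte, Daniilidis, Ley and Mazet \cite{BDLM}.
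Rebjock and Boumal \cite[Remark 2.21, Appendix B]{RB} show that exponents up to
$\frac23$ improve to $\frac12$, given enough derivatives. For analytic functions,
the threshold $\frac34$ at a minimum follows from the order bound of Amdeberhan and
H\`a \cite[Theorem 2.5]{AH}.

\section{Preliminaries: from a flow to a function}
\label{sec:prelim}

Replacing $f$ by $\lambda f$ and $\alpha(s)$ by $\lambda\alpha(s/\lambda)$, with
$\lambda=C^{-2}$, we may assume in all constructions that $\alpha(s)\le\sqrt s$. We
look for $f$ in the form $\rho^2$. Set
\[
  w(r):=\frac{2r}{\alpha(r^2)}\quad(r>0),\qquad w(0):=2 .
\]
Then $w\ge2$ is lower semicontinuous, and $w(r)\,dr=ds/\alpha(s)$ under $s=r^2$. If
$\rho$ has a zero, then $\alpha$ is a witness for $\rho^2$ provided that
\begin{equation}\label{eq:rho}
  \|\nabla\rho\|\ \ge\ 1/w(|\rho|)\qquad\text{wherever }\rho\ne0 .
\end{equation}
In particular, slope $1$ is always permitted.

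\subsection{One-dimensional profiles}

An exceptional level can be approached in any prescribed time, including infinite
time. The next lemma does this smoothly in the prescribed time.

\begin{lem}[Profiles]\label{lem:profile}
Let $w\colon[a,b]\to[2,\infty)$ be lower semicontinuous, with $\int_{b'}^bw=\infty$
for all $b'\in[a,b)$. There is a function $F(t,T)\in[a,b]$, defined for
$T\in(0,\infty]$ and finite $t\in[0,T]$, such that:
\begin{enumerate}
\item[(i)] $F$ is smooth on $\{T<\infty\}$, $F(\cdot,\infty)$ is smooth, and
$\partial_tF\ge1/w(F)$;
\item[(ii)] $F(t,T)=F(t,\infty)$ for $t\le T/2$, and $F(t,\infty)=a+t$ for small $t$;
\item[(iii)] $F(t,T)=b-(T-t)$ on a neighborhood of $\{t=T\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $a<b_1<b_2<\cdots$ tending to $b$, with $\int_{b_i}^{b_{i+1}}(w-1)>1$. By
lower semicontinuity there are smooth functions $0\le\eta_i\le w-1$, compactly
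supported in $(b_i,b_{i+1})$, with $\int\eta_i>1$. Put
\[
  v_\infty=1+\sum_i\eta_i,\qquad \tau(r)=\int_a^rv_\infty .
\]
Then $\tau$ is a diffeomorphism from $[a,b)$ onto $[0,\infty)$.

Fix a finite $T_0>0$. Consider the smooth $v$ on $[a,b]$ with $0<v\le w$ that equal
$v_\infty$ on $[a,\tau^{-1}(2T_0/3)]$ and equal $1$ near $b$. One of them, $v^-$, has
integral less than $T_0$: make it tiny on nearly all of the remaining interval.
Another, $v^+$, has integral greater than $T_0$: follow $v_\infty$ up to $b_i$, with
$i$ large. For $T$ near $T_0$, a unique convex combination $v_T$ of $v^-$ and $v^+$
has integral $T$. It depends smoothly on $T$ and satisfies
\[
  0<v_T\le w,\qquad \int_a^bv_T=T,\qquad
  v_T=v_\infty\text{ on }[a,\tau^{-1}(T/2)],\qquad v_T=1\text{ near }b .
\]
These conditions are convex in $v_T$. A locally finite partition of unity in $T$
therefore gives a smooth family satisfying them for all $T\in(0,\infty)$, the last
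one locally uniformly in $T$.

For $T\in(0,\infty]$, let $F(\cdot,T)$ be the inverse of $r\mapsto\int_a^rv_T$. Then
$\partial_tF=1/v_T(F)$, and (i)--(iii) follow.
\end{proof}

We call $F$ a \emph{profile from $a$ to $b$}. If the integral of $w$ diverges at $a$
instead, reflection gives a decreasing profile from $b$ to $a$, with the mirrored
properties.

\subsection{Staircases}

The following structure involves neither the metric nor the gauge. By a
\emph{radial field} we mean the field generating the fiberwise dilations of a
tubular neighborhood of $S$.

\begin{defn}[Staircase]
An \emph{$N$-step staircase} for $(\M,S)$, $N\ge1$, consists of a nowhere vanishing
smooth vector field $V$ on $\M\setminus S$ and a partition
\[
  \M\setminus S=W_0\sqcup\Sigma_1\sqcup W_1\sqcup\cdots\sqcup\Sigma_N\sqcup W_N .
\]
The $W_j$ are open, $W_N\ne\emptyset$, the $\Sigma_j$ are hypersurfaces closed in
$\M$, and:
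\begin{enumerate}
\item[(S1)] $V$ is transverse to $\Sigma_j$, with $W_{j-1}$ on the incoming side and
$W_j$ on the outgoing side;
\item[(S2)] $W_0\cup S$ is a neighborhood of $S$, near $S$ the field $V$ is a
positive multiple of a radial field, and every backward orbit of $V|_{W_0}$
converges to a point of $S$;
\item[(S3)] for $j\ge1$ there is a hypersurface $\Gamma_j\subset W_j$ that each orbit
of $V|_{W_j}$ crosses exactly once, transversally.
\end{enumerate}
\end{defn}

An orbit in $W_j$ need not come from $\Sigma_j$ or reach $\Sigma_{j+1}$. It may
escape to infinity in either direction.

\begin{prop}[A staircase gives a function]\label{prop:stair}
Suppose $(\M,S)$ has an $N$-step staircase and $\alpha$ has two-sided exceptional
levels $c_1<\dots<c_N$. Then, for any complete metric, there is a smooth $f$ with
witness $\alpha$, range $[0,\infty)$ and zero set $S$, which is Morse--Bott along
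$S$.
\end{prop}

\begin{proof}
\emph{Normalizing the speed.} Choose a Euclidean fiber norm $r$ on the tubular
neighborhood, so large that at points of $S$ the $r$-unit vectors have Riemannian
length at most $\frac12$. Then $\|\partial_r\|\le1$ near $S$. After multiplying $V$
by a positive function, $V=\partial_r$ near $S$ and $\|V\|\le1$ everywhere.

\emph{Lifetimes.} If an orbit of $V|_{W_j}$ has finite forward lifetime, then by
completeness it converges to a point outside $W_j$. That point is not in $S$,
because $V$ points away from $S$. By (S1) it is in $\Sigma_{j+1}$. In particular,
orbits in $W_N$ have infinite forward lifetime. In the same way, for $j\ge1$ a
finite backward lifetime ends on $\Sigma_j$.

By transversality, each lifetime is finite on an open set and smooth there. It is
lower semicontinuous everywhere, since the domain of a flow is open.

\emph{Definition of $\rho$.} Let $r_j=\sqrt{c_j}$, and choose
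$0=m_0<r_1<m_1<\dots<r_N<m_N$. Write $\Gamma_0=S$. For $x\in W_j$, let $t(x)$ be the
signed time from $\Gamma_j$ to $x$ along the orbit. By (S2) and (S3) this is a smooth
function on $W_j$, and $t=r$ near $S$. Let $T_+(x)$, and for $j\ge1$ also $T_-(x)$,
be the forward and backward lifetimes of the orbit in $W_j$, counted from
$\Gamma_j$.

Let $F_j^+$ be a profile from $m_j$ to $r_{j+1}$, and $F_j^-$ a decreasing profile
from $m_j$ to $r_j$. They exist because the levels $c_j$ are two-sided. Put $\rho=0$
on $S$, $\rho=r_j$ on $\Sigma_j$, and on $W_j$ put
\[
  \rho=\begin{cases}
    F_j^+(t,T_+) & \text{if } t\ge0,\ j<N,\\
    F_j^-(-t,T_-) & \text{if } t\le0,\ j\ge1,\\
    m_N+t & \text{if } t\ge0,\ j=N .
  \end{cases}
\]

\emph{Smoothness.} Where the relevant lifetime $T_\pm$ is finite, each formula is
smooth by Lemma~\ref{lem:profile}(i). Near a point where it is infinite, lower
semicontinuity gives $T_\pm>2|t|$. There the formula equals $F_j^\pm(\pm t,\infty)$,
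which is again smooth.

It remains to look at the seams. Near $\Gamma_j$, for $j\ge1$, part (ii) of the lemma
gives $\rho=m_j+t$ on both sides. Near $\Sigma_j$, part (iii) gives $\rho=r_j+\sigma$
on both sides, where $\sigma$ is the signed time from $\Sigma_j$. Near a point of
$S$ the lifetime $T_+$ is bounded below, so (ii) gives $\rho=r$.

Hence $f=\rho^2$ is smooth, vanishes exactly on $S$, and equals $r^2$ near $S$. It is
unbounded on $W_N$. Off $S$ we have $\|\nabla\rho\|\ge V\rho\ge1/w(\rho)$, which is
\eqref{eq:rho}.
\end{proof}

\section{What a few exceptional levels allow}
\label{sec:build}

Diffeomorphisms carry staircases to staircases. So it is enough to build one on a
pair $(\M',S)$ diffeomorphic to $(\M,S)$. The given metric enters only afterwards,
through Proposition~\ref{prop:stair}.

\subsection{One level: submanifolds of a hyperplane}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
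Use coordinates $(x,y)\in\R^{n-1}\times\R$. Let $U$ be an open tubular neighborhood
of $S$ in $\R^{n-1}$, with radial field $R$. Choose a smooth $\chi\ge0$ with
$\chi(y)=1$ for $y\le\frac13$ and $\chi(y)=0$ for $y\ge\frac23$. Put
\[
  \M'=(U\times\R)\cup\{y>1\},\qquad V=\chi(y)R+y\,\partial_y .
\]
The field $V$ vanishes only on $S$ and is radial near $S$. Along a backward orbit in
$U\times(-\infty,1)$, both $y$ and the normal coordinate of $U$ tend to zero. So we
have a one-step staircase, with
\[
  W_0=\bigl(U\times(-\infty,1)\bigr)\setminus S,\quad \Sigma_1=U\times\{1\},\quad
  W_1=\{y>1\},\quad \Gamma_1=\{y=2\}.
\]

To identify $\M'$, take a smooth $\kappa\colon\R^{n-1}\to[0,1]$ that equals $1$ on
$S$ and vanishes exactly off $U$. The map
\[
  (x,y)\longmapsto
  \Bigl(x,\ y+\int_2^y\frac{1-\kappa(x)}{\kappa(x)+(t-1)^2}\,dt\Bigr)
\]
sends each vertical interval of $\M'$ onto a whole vertical line, with positive
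derivative. It is thus a diffeomorphism $\M'\to\R^n$, and it fixes $S$. Now apply
Proposition~\ref{prop:stair}. The last assertion holds because every $m$-manifold
embeds properly in $\R^{2m+1}$.
\end{proof}

\subsection{The general case}

We shall spend one level on each of the Morse indices $1,\dots,n-1$. The indices $0$
and $n$ have to be handled at no cost, even when there are infinitely many such
critical points. We first record a standard way of deleting sets.

\begin{lem}[Deleting rays and half-spaces]\label{lem:delete}
Let $n\ge2$. Let $A\subset\M\setminus S$ be the union of a locally finite family of
disjoint sets, each a smoothly and properly embedded copy in $\M$ of $[0,\infty)$ or
of $\R^{n-1}\times[0,\infty)$. Then $(\M\setminus A,S)$ is diffeomorphic to $(\M,S)$.
\end{lem}

\begin{proof}
The members of the family have disjoint, locally finite closed neighborhoods that
miss $S$. So we may treat one member, working inside such a neighborhood.

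For a half-space, add an exterior collar to obtain $\R^{n-1}\times[-1,\infty)$. Then
stretch $[-1,0)$ onto $[-1,\infty)$ by a map that is the identity near $-1$.

A ray is the set $\{0\}\times[0,\infty)$ in a tube $D^{n-1}\times[-1,\infty)$. Let
$\kappa\ge0$ be a bump function with small support that is positive at the origin.
Then
\[
  (z,t)\longmapsto\Bigl(z,\ t+\int_{-1}^t\frac{\kappa(z,\sigma)}{|z|^2+\sigma^2}\,d\sigma\Bigr)
\]
maps the complement of the ray diffeomorphically onto the tube. It is the identity
near the boundary of the tube.
\end{proof}

\begin{prop}[Existence of staircases]\label{prop:exist}
Let $n\ge2$, and suppose no component of $\M\setminus S$ has compact closure. Then
$(\M,S)$ has an $(n-1)$-step staircase.
\end{prop}

\begin{proof}
Let $Y_0$ be a tubular disc-bundle neighborhood of $S$ that is closed in $\M$, and
let $X=\M\setminus\Int Y_0$. Every component of $X$ meets $\partial X$, since $\M$ is
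connected. No component of $X$ is compact. Otherwise, adding to it the radial
segments that end on its boundary would give a relatively compact component of
$\M\setminus S$.

Triangulate $X$ smoothly and thicken the simplices in order of dimension. This
standard construction presents $\M$ as $Y_0$ with a locally finite family of handles
attached, one $k$-handle for each $k$-simplex not contained in $\partial X$. Handles
of equal index are disjoint, and each is attached to the union of $Y_0$ and the
handles of lower index. We absorb a collar of $\partial X$ into $Y_0$, and round
corners throughout.

\smallskip
\emph{Step 1: absorbing the $0$-handles.}
Collapse $\partial X$ to a single vertex, the root, in the $1$-skeleton of $X$. The
resulting graph is connected; let $\mathcal T$ be a spanning tree. Let $Y$ be the
union of $Y_0$, all the $0$-handles, and the $1$-handles of the edges of
$\mathcal T$.

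We claim that $Y\setminus S$ carries a nowhere vanishing field that is radial near
$S$, points outward along $\partial Y$, and has all its backward orbits converging to
points of $S$.

Enumerate the vertices other than the root so that parents precede children. Add them
to $Y_0$ one at a time, each with the edge to its parent. This gives sets
$Y_0\subset Y_1\subset\cdots$ with union $Y$, where $Y_{i+1}$ is $Y_i$ with a ball
attached along a boundary disc. There is therefore a diffeomorphism
$\theta_i\colon Y_i\to Y_{i+1}$ that is the identity outside an arbitrarily small
closed neighborhood $Q_i$ of that disc. Let $V_0$ be the radial field of $Y_0$, and
put $V_{i+1}=(\theta_i)_*V_i$. If there are finitely many vertices, the claim
follows.

Otherwise, take increasing compact sets $K_i\subset\Int Y_i$ with union $\Int Y$.
Since $(Y_i,V_i)\cong(Y_0,V_0)$, the backward $V_i$-orbits of $K_i$ lie in a compact
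subset of $\Int Y_i$. Choose $Q_i$ to miss that subset and $S$, and so that the
family $(Q_i)$ is locally finite. Then the fields $V_i$ stabilize near each point of
$Y$, and the backward orbits of $K_i$ do not change after stage $i$. The limit field
has the claimed properties.

\smallskip
\emph{Step 2: deleting the $n$-handles.}
Form a graph $G$ whose vertices are the $n$-simplices. Its edges are the
$(n-1)$-simplices that are neither in $\partial X$ nor edges of $\mathcal T$; the
second exclusion matters only for $n=2$. The graph $G$ is locally finite.

Every component of $G$ is infinite. Indeed, the sum of the simplices of a finite
component would have its mod $2$ boundary in $\partial X\cup\mathcal T$. The part in
$\mathcal T$ would be a finite cycle in a tree, hence zero. These simplices would then
fill a compact component of $X$, which is impossible.

Choose a maximal family of disjoint one-way infinite paths in $G$. By K\"onig's
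lemma, the components spanned by the remaining vertices are finite, and so each is
adjacent to one of the paths. In each of them choose a spanning tree, and one edge
joining it to a path. We obtain a spanning forest of $G$, made of infinite paths with
finite trees attached. Let $Z$ be the union of the corresponding $n$-handles and
$(n-1)$-handles.

Read dually, $Z$ consists of balls joined by $1$-handles according to the forest. Each
infinite path gives a properly embedded $D^{n-1}\times[0,\infty)$, which after
rounding is a half-space. Each finite tree gives a ball attached to one of these along
a disc. The balls are disjoint and locally finite, so a diffeomorphism of $\M$
supported near them pushes them all in. Lemma~\ref{lem:delete} now gives
$(\M\setminus Z,S)\cong(\M,S)$.

\smallskip
\emph{Step 3: the remaining handles.}
The manifold $\M\setminus\Int Z$ is $Y$ with handles of indices $1,\dots,n-1$
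attached. After inserting collars, we may write it as
\[
  Y\cup C_1\cup\dots\cup C_{n-1},
\]
where $C_k$ is a cobordism from $L_{k-1}$ to $L_k$ containing only $k$-handles,
$L_0=\partial Y$ and $L_{n-1}=\partial Z$.

Use on each handle the standard model of \cite[Theorem 3.12]{Milnor}, and the product
structure elsewhere. This gives a Morse function
$u\colon C_k\to[k-\frac12,k+\frac12]$ with a gradient-like field. There is one
critical point per handle, at level $k$, and the field is linear in a chart around
it. An orbit starting on an attaching sphere in $L_{k-1}$ tends to a critical point.
An orbit leaving a critical point reaches $L_k$. All other nonconstant orbits run from
$L_{k-1}$ to $L_k$.

Glue the pieces using the collars defined by these fields and by the field of Step 1.
This yields one smooth field $V$. Neither the choice of collars nor an isotopy of a
gluing map changes the diffeomorphism type of the pair.

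At each critical point, mark one outgoing orbit; there is one because $k<n$. We
arrange, by induction on $k$, that all marked orbits reach $L_{n-1}$. Suppose those
starting in $C_1,\dots,C_k$ meet $L_k$ in a closed discrete set, where $k\le n-2$. The
attaching spheres of $C_{k+1}$ form a closed submanifold of $L_k$ of dimension
$k<\dim L_k$. An isotopy of the gluing map, supported in small disjoint balls, moves
the marked points off these spheres. The marked orbits then cross $C_{k+1}$. Each
handle meets only finitely many of them, and the flow is a product off the handles.
Together with the orbits marked in $C_{k+1}$, they thus form a locally finite family
and meet $L_{k+1}$ in a closed discrete set.

\smallskip
\emph{Step 4: the staircase.}
Remove the boundary $L_{n-1}$, which leaves a copy of $\M\setminus Z$. In it, the
marked orbits with their initial critical points form a locally finite family of
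disjoint, smooth, properly embedded rays. Let $\M'$ be their complement. By
Lemma~\ref{lem:delete} and Step 2, $(\M',S)\cong(\M,S)$, and $V$ has no zero on
$\M'\setminus S$. Within $\M'$, set
\[
  W_0=(Y\setminus S)\cup\{u<1\},\quad \Sigma_k=\{u=k\},\quad
  W_k=\{k<u<k+1\},\quad \Gamma_k=\{u=k+\tfrac14\}
\]
for $1\le k\le n-1$. Only entire orbits were deleted, so (S1) and (S3) follow from the
description of the flow in Step 3. Condition (S2) follows from that description and
Step 1. Finally, $W_{n-1}\ne\emptyset$ because $\partial Z\ne\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Sufficiency follows from Propositions~\ref{prop:exist} and~\ref{prop:stair}.
Conversely, the boundary of a component of $\M\setminus S$ lies in $S$. If the
component has compact closure, $h$ attains a positive maximum inside it. That is a
critical point off $S$, so $f$ has no witness.
\end{proof}

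\section{Sharpness: fewer levels are not enough}
\label{sec:lower}

Write $\Sph^n=\R^n\cup\{\infty\}$. We sort the ascending gradient trajectories by the
limit of $h$ along them. The trajectories with a given limit can be pushed together
into a neighborhood of $\infty$.

\begin{prop}[A covering bound]\label{prop:cover}
Give $\R^n$ a complete metric. Let $f$ be smooth with compact minimizer set $S$, and
let it have a witness with exactly $N<\infty$ positive exceptional levels. Then
$\R^n\setminus S$ is a union of $N+1$ open sets whose inclusions into
$\Sph^n\setminus S$ are null-homotopic.
\end{prop}

\begin{proof}
Let $\Phi_t$ be the flow of $\nabla f/\|\nabla f\|$ on $\R^n\setminus S$. It exists for
all $t\ge0$, since the metric is complete and $h$ increases. Put
$\lambda(x)=\lim_{t\to\infty}h(\Phi_tx)\in(0,\infty]$. For $t_0<t_1$,
\[
  t_1-t_0\ \le\ \int_{h(\Phi_{t_0}x)}^{h(\Phi_{t_1}x)}\frac{ds}{\alpha(s)} .
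\]
So $\lambda(x)$ is either $\infty$ or a positive exceptional level. This leaves $N+1$
possible values.

Let $K$ be a closed Euclidean ball containing $S$, and let $c$ be one of these values.
We claim there is a $b<c$ such that
\begin{equation}\label{eq:out}
  \lambda(y)=c\ \text{ and }\ h(y)\ge b\quad\Longrightarrow\quad y\notin K .
\end{equation}
For $c=\infty$, take $b>\max_Kh$. If the claim failed for a finite $c$, there would be
points $y_i\to y$ in $K$ with $\lambda(y_i)=c$ and $h(y)=c$. But $h(\Phi_1y)>c$, hence
$h(\Phi_1y_i)>c$ for large $i$, a contradiction.

On the open set $\{\lambda>b\}$, let $\tau(x)$ be the least $t\ge0$ with
$h(\Phi_tx)\ge b$. It is continuous, because $h$ increases strictly along the flow. So
\[
  U_c=\{x:\ \lambda(x)>b,\ \Phi_{\tau(x)}x\notin K\}
\]
is open, and by \eqref{eq:out} it contains $\{\lambda=c\}$. The homotopy
$x\mapsto\Phi_{\sigma\tau(x)}x$, $0\le\sigma\le1$, avoids $S$ and moves $U_c$ into the
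open ball $\Sph^n\setminus K$, which is contractible and disjoint from $S$.
\end{proof}

\begin{cor}[Essential tori]\label{cor:torus}
In this situation, suppose a continuous map $\iota\colon\Tor^m\to\R^n\setminus S$ from
the $m$-torus induces an injection $\pi_1(\Tor^m)\to\pi_1(\Sph^n\setminus S)$. Then
$N\ge m$.
\end{cor}

\begin{proof}
The $N+1$ open sets $\iota^{-1}(U_c)$ cover $\Tor^m$. By injectivity, every loop in one
of them is null-homotopic in $\Tor^m$. So every class in $H^1(\Tor^m;\mathbb Z)$ lifts to
$H^1(\Tor^m,\iota^{-1}(U_c))$, for each $c$. A product of $N+1$ such classes then lifts
to $H^{N+1}(\Tor^m,\Tor^m)=0$. The product of the $m$ coordinate classes is nonzero, so
$m\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct compact submanifolds $S_n\subset\R^n$ of codimension two, and embedded tori
$\Tor^{n-1}\subset\R^n\setminus S_n$ that are $\pi_1$-injective in
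$\Sph^n\setminus S_n$. Corollary~\ref{cor:torus} then gives the bound. For $n=2$, take
two points and a small circle around one of them.

Given $S_n$ and its torus, translate both into an open half-space $H\subset\R^n$.
Rotating $H$ about $\partial H$ in $\R^{n+1}$ identifies $H\times\Sph^1$ with
$\Sph^{n+1}\setminus A$, where $A=\partial H\cup\{\infty\}$ is a sphere of codimension
two. Put
\[
  S_{n+1}=A\cup(S_n\times\Sph^1),\qquad\text{so that}\qquad
  \Sph^{n+1}\setminus S_{n+1}=(H\setminus S_n)\times\Sph^1 .
\]
The torus $\Tor^{n-1}$ is $\pi_1$-injective in $H\setminus S_n$, because it is so in the
larger space $\Sph^n\setminus S_n$. Hence $\Tor^{n-1}\times\Sph^1$ is $\pi_1$-injective in
the complement of $S_{n+1}$. Choosing a new point at infinity, off $S_{n+1}$ and off this
torus, completes the induction.

For a nontrivial knot, the boundary torus of a tubular neighborhood is $\pi_1$-injective
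in the complement in $\Sph^3$, by the loop theorem \cite[\S4B]{Rolfsen}. So
Corollary~\ref{cor:torus} applies with $m=2$.
\end{proof}

\begin{cor}[The count detects knotting]
Let $S\subset\R^3$ be a smooth knot, and fix a complete metric. Among all witnesses of
smooth functions with minimizer set $S$, the least number of exceptional levels is $1$
if $S$ is trivial and $2$ otherwise.
\end{cor}

\begin{proof}
For a nontrivial knot, combine Theorems~\ref{thm:all} and~\ref{thm:lower}. A
diffeomorphism carries a trivial knot into a plane, so one level suffices by
Theorem~\ref{thm:one}. One is needed, by Corollary~\ref{cor:torus} applied to a
meridian.
\end{proof}

\section{Where the normal form survives}
\label{sec:survive}

\subsection{Gauges with no exceptional level}

We begin with the condition at the origin.

\begin{lem}[The threshold $\frac34$]\label{lem:mb}
Let $f$ have a witness with $\limsup_{s\downarrow0}\alpha(s)/s^{3/4}=\infty$. Then each
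$p\in S$ has local coordinates $(z,v)$ in which $h=|z|^2$.
\end{lem}

\begin{proof}
The Morse lemma with parameters gives coordinates centered at $p$ with $h=|z|^2+q(v)$,
where $q\ge0$ is smooth and its $2$-jet at $0$ vanishes. Nonnegativity also kills the
cubic term, so $q(v)\le K|v|^4$ on a small ball. Suppose $q$ is not identically zero
there.

For each small $s>0$, let $v_s$ be a point of $\{q=s\}$ nearest to $0$. Then
$|v_s|\ge\ell:=(s/K)^{1/4}$, and $0\le q\le s$ on the ball of radius $|v_s|$. In
particular $\nabla q(v_s)$ is parallel to $v_s$. Consider
\[
  \gamma(t)=q\bigl(v_s-t\,v_s/|v_s|\bigr),\qquad 0\le t\le\ell .
\]
Its cubic Taylor polynomial $P$ at $t=0$ differs from it by $O(\ell^4)$, so $|P|=O(s)$
on $[0,\ell]$. Equivalence of norms on cubic polynomials, applied to $P(\ell\,\cdot)$,
gives $\ell\,|P'(0)|=O(s)$. Thus $|\nabla q(v_s)|=O(s^{3/4})$.

Evaluating the witness inequality at $(0,v_s)$ gives $\alpha(s)=O(s^{3/4})$ for all small
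$s$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
(a)$\Rightarrow$(b). \emph{Trajectories.} The function $\Psi(s)=\int_0^s1/\alpha$ is
finite and continuous. We argue as in \cite[Lemma 3.5]{Sontag}. Parametrizing by $h$
shows that the negative gradient trajectory from $x$ has length at most $\Psi(h(x))$. By
completeness it exists for all time and converges. Its limit $\pi(x)$ is a critical
point, so it lies in $S$, and
\begin{equation}\label{eq:dist}
  \dist(x,\pi(x))\le\Psi(h(x)).
\end{equation}

\emph{Smoothness of $\pi$.} Take the coordinates of Lemma~\ref{lem:mb} at $p\in S$. Extend
the metric from a neighborhood of the origin to $\R^n$, making it Euclidean outside a
compact set. The function $|z|^2$ is globally P\L{} in this metric, so its end-point map
is smooth by Theorem~\ref{thm:bcr}. By the length bound, that map agrees with $\pi$ near
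$p$. Every trajectory enters such a neighborhood and $\pi$ is invariant under the flow.
Hence $\pi$ is smooth on $\M$, and $D\pi(\nabla f)=0$.

\emph{The new metric.} A P\L{} inequality holds near each point of $\M$; on $S$ this is
Lemma~\ref{lem:mb}. A partition of unity gives a smooth $\eta>0$ with
$\eta h\le\|\nabla f\|^2$. If $g$ is the original metric, put
\[
  g'=\eta\,g+\pi^*g+\frac{dh^2}{(1+h)^2}.
\]
On a $g'$-bounded set, both $\log(1+h)$ and the image under $\pi$ are bounded. By
\eqref{eq:dist} the set is $g$-bounded, hence relatively compact. So $g'$ is complete.

Since $D\pi(\nabla f)=0$, we have $g'(\nabla f,\cdot)=\kappa\,df$ with
$\kappa=\eta+\|\nabla f\|^2/(1+h)^2$. The $g'$-gradient is therefore $\nabla f/\kappa$,
which has the same orbits as $\nabla f$. Its squared $g'$-norm is $\|\nabla f\|^2/\kappa$.
This is at least $h/2$, because $\kappa h\le2\|\nabla f\|^2$.

\smallskip
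(b)$\Rightarrow$(c) is Theorem~\ref{thm:bcr}.

\smallskip
(c)$\Rightarrow$(a). Normalize $\alpha$ as in Section~\ref{sec:prelim}. If (a) fails, one
of the following three cases occurs. In each we give a function on $\R^d$ with witness
$\alpha$ and range $[0,\infty)$ that does not have the normal form.

\emph{Case 1: $\alpha=O(s^{3/4})$ at the origin.} As $\alpha\le\sqrt s$, there is a $K$ with
$\alpha(s)\le4K^{1/4}s^{3/4}$ for all $s$. Then $\alpha$ is a witness for $K\|x\|^4$, whose
unique minimizer is degenerate.

\emph{Case 2: $\int1/\alpha$ diverges on the left of some $c>0$.} Let $F$ be a profile from
$0$ to $\sqrt c$. Put $\rho(y)=y$ for $y\le0$ and $\rho(y)=F(y,\infty)$ for $y\ge0$. Then
$f=\rho(x_1)^2$ vanishes on a hyperplane and is bounded on one side of it, which the
normal form does not allow.

\emph{Case 3: $\int1/\alpha$ diverges on the right of some $c\ge0$.} Let $a=\sqrt c$, and
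let $F$ be a decreasing profile from $a+1$ to $a$. With $T(x)=x^{-2}\in(0,\infty]$, define
\[
  \rho(x,y)=\begin{cases}
    a+1-y & \text{if } y\le0,\\
    F(y,T(x)) & \text{if } 0\le y\le T(x),\\
    a+T(x)-y & \text{if } y\ge T(x).
  \end{cases}
\]
By Lemma~\ref{lem:profile}, $\rho$ is smooth on $\R^2$ and satisfies \eqref{eq:rho}. Its
zero set $\{y=a+x^{-2}\}$ is disconnected. So $f=\rho(x_1,x_2)^2$ does not have the normal
form.
\end{proof}

\begin{ex}[The normal form without $loc$-P\L{}I]
Let $f(x,y)=y^2\sqrt{y^2+e^x}$. Since $f\ge|y|^3$, we have $|f_y|\ge2f/|y|\ge2f^{2/3}$ for
$y\ne0$. So $\min\{s^{2/3},s^{1/2}\}$ is a witness, and it satisfies (a). But
$\|\nabla f\|^2/f\to4e^{x/2}$ as $y\to0$, so the P\L{} inequality holds on no sublevel set
$\{f\le\rho\}$ with $\rho>0$.
\end{ex}

\subsection{Bounded Hessian}

In optimization one often assumes a Lipschitz gradient. Under that assumption Sontag's
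first question has a different answer.

\begin{prop}[Level-wise bounds become uniform]\label{prop:lip}
Let $f$ be smooth and nonconstant, with $\|\nabla^2f\|\le L$ and $\alpha_f(s)>0$ for all
$s>0$. Suppose $f$ is unbounded on each component of $\M\setminus S$. Then $\alpha_f^2$ is
$2L$-Lipschitz on $(0,\infty)$. In particular, if $f$ satisfies $loc$-P\L{}I, then it
satisfies $sgl$-P\L{}I.
\end{prop}

\begin{proof}
For $x\notin S$, parametrize the gradient orbit through $x$ by the value $s$ of $h$. Let
$I(x)\subset(0,\infty)$ be its maximal interval, and let $G_x(s)$ be the value of
$\|\nabla f\|^2$ along it. The velocity is $\nabla f/\|\nabla f\|^2$, so $|G_x'|\le2L$. At a
finite positive endpoint of $I(x)$, the function $G_x$ tends to $0$. Otherwise the speed
would stay bounded, and the orbit would extend by completeness.

Fix $c>0$. The set $O_c=\{x\notin S:c\in I(x)\}$ is open. We show that it is also closed in
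$\M\setminus S$. Suppose $x_i\in O_c$ converge to $x\notin S$, with $c\notin I(x)$. Let
$\lambda$ be the endpoint of $I(x)$ between $h(x)$ and $c$, possibly $c$ itself. For large
$i$ we have $\lambda\in I(x_i)$, since that interval contains $h(x_i)$ and $c$. For every
$s\in I(x)$, it follows that
\[
  \alpha_f(\lambda)^2\ \le\ \liminf_iG_{x_i}(\lambda)\ \le\ G_x(s)+2L|\lambda-s| .
\]
Letting $s\to\lambda$ gives $\alpha_f(\lambda)=0$, a contradiction.

Each component of $\M\setminus S$ either is all of $\M$ or has a boundary point in $S$. So
$h$ maps it onto $(0,\infty)$, and it meets $O_c$. Hence $O_c=\M\setminus S$ for every $c$.
Thus $\alpha_f^2=\inf_xG_x$ is an infimum of nonnegative $2L$-Lipschitz functions on
$(0,\infty)$. Being continuous and positive, it is bounded away from zero on compact
intervals.
\end{proof}

Unboundedness on \emph{each} component is needed. The function $(\log(1+e^x)-\log2)^2$ on
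$\R$ meets the other hypotheses and has range $[0,\infty)$, but $\alpha_f(s)\to0$ as
$s\uparrow(\log2)^2$.

\section{Discussion}

For hypotheses of the form $\|\nabla f\|\ge\alpha(h)$ with $\alpha$ a gauge, the theorem of
\cite{Sontag} extends exactly as far as condition (a) of Theorem~\ref{thm:zero}. Beyond
that point the conclusions fail in stages. One two-sided exceptional level already allows
every diffeomorphism type of $S$, in high enough ambient dimension. Some embeddings stay
excluded until there are $n-1$ levels. With $n-1$ two-sided levels, only the maximum
principle restricts the submanifold.

Three limitations should be kept in mind. First, Theorems~\ref{thm:all} and~\ref{thm:one}
assume two-sided levels. A one-sided level is enough to break the normal form, but we have
not determined which minimizer sets such levels allow. Second, $n-1$ is a worst-case count,
and for a general $S$ our upper and lower bounds need not meet. Third, the constructions
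give no bound on second derivatives, and Proposition~\ref{prop:lip} shows that in general
they cannot.

Two questions seem natural.
\begin{enumerate}
\item For a compact $S\subset\R^n$ with connected complement, how far can the least number
of exceptional levels be from the Lusternik--Schnirelmann category of $\Sph^n\setminus S$?
\item Which minimizer sets occur for polynomials with $\alpha_f>0$ on every positive level?
Example~\ref{ex:poly} shows that they need not be connected.
\end{enumerate}

\subsection*{Acknowledgment}

The questions treated here, and the language of witnesses, come from \cite{Sontag}. The
normal form itself is due to Boumal, Criscitiello and Rebjock \cite{BCR}, and the positive
half of Theorem~\ref{thm:zero} is a reduction to their theorem.

\end{document}
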